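# On the Cost of Keeping Protected Features out of Majoritary Reasons

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision is unbiased when no change to the protected features can alter it, and such a decision always has an abductive explanation that avoids those features. For a random forest, however, every *majoritary reason* for an unbiased decision may mention a protected feature. We ask how large an equivalent forest must be for these false alarms to disappear. Consider forests of $m$ trees with at most $s$ leaves each, where $m$ is large. With one protected feature and $s\ge 8$, the worst-case size is $s^{\Theta(m/\log m)}$. This is nearly exponential, yet asymptotically smaller than the bound $s^m$ obtained by merging all trees into one. With $k\le(2-\delta)\log\log m$ protected features, for fixed $\delta>0$, and $s\ge 2^{2k+1}$, the exponent has order $\frac{m}{\log m}\min\{2^k,\sqrt{2^k\log\log m}\}$. With $k\ge 2\log\log m$ and $s\ge 8\log^4m$, it has order $m$. The lower bounds are unconditional.

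## 1 Introduction

Abductive explanations justify a prediction by exhibiting characteristics of the instance that suffice to force it. For random forests, irredundant explanations are hard to compute. This motivated *majoritary reasons* [Audemard *et al.*, 2022b], which force the votes of a majority of the trees and can be found greedily.

Audemard *et al.* [2022a] adapt majoritary reasons to the preferences of an explainee. In their first preference model, reasons must be built upon a given set of features. One motivation is the treatment of protected features: a decision is biased exactly when all of its abductive explanations mention one [Darwiche and Hirth, 2020]. They show that the existence of a majoritary reason avoiding the protected features can be tested in polynomial time.

As a test for bias, this is one-sided. A decision can be unbiased although different majorities support it for different values of the protected features. We call this a *false alarm*. False alarms depend on the trees and not only on the classifier, so one may hope to remove them in a preprocessing step that changes no prediction. **How large must an equivalent forest be if it is to raise no false alarm?**

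Merging $m$ trees with $s$ leaves into a single tree does the job with $s^m$ leaves. We show that for one protected feature, $s\ge8$ and large $m$, the worst-case answer is $s^{\Theta(m/\log m)}$. Thus one protected bit and trees of depth three already rule out any polynomial-size preprocessing, while a logarithmic factor in the exponent can always be saved. For $k$ protected features and $s\ge2^{2k+1}$, we determine the exponent up to a constant factor when $k\le(2-\delta)\log\log m$ and when $k\ge2\log\log m$. In the second range the saving has vanished. Between the two ranges, our bounds on the exponent differ by a factor $O(\sqrt{\log\log m})$.

To our knowledge, this question has not been considered. Audemard *et al.* [2022b] show that majoritary reasons can contain arbitrarily many redundant features, but their example is made of cancelling trees and is equivalent to a single leaf. Fairness verification, as in [Calzavara *et al.*, 2022], analyzes a given ensemble without rewriting it.

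The closest results concern *hazards* in three-valued logic, of which false alarms are an instance. Removing all hazards from a circuit can be exponentially expensive, but the cost is polynomial when only a constant number of inputs are uncertain [Ikenmeyer *et al.*, 2018]. A constant number of uncertain inputs also has polynomial cost for decision trees [Benson *et al.*, 2025]. Our results show that forests behave differently, even for a single input that is known in advance.

Section 2 recalls the necessary notions and Section 3 defines false alarms. The bounds are stated in Section 4. Section 5 draws consequences for other preference models, and Section 6 concludes. The longer proofs follow the conclusion.

## 2 Random Forests and Majoritary Reasons

We write $[n]=\{1,\dots,n\}$, and $\log$ is the logarithm in base 2. All features are Boolean. A *term* is a conjunction of literals, also viewed as a set. It *covers* the instances that satisfy it.

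A *decision tree* tests one feature at each internal node and has leaves labeled 0 or 1. Repeated tests on a path can be deleted, so we assume there are none. A *random forest* $F$ is a finite multiset of decision trees. Its value is 1 if more than half of its trees have value 1, and 0 otherwise. Its size $|F|$ is its total number of nodes. An *$(m,s)$-forest* has at most $m$ trees, each with at most $s$ leaves, where $s\ge2$. Two forests over the same features are *equivalent* if they compute the same function.

An *abductive explanation* for an instance is a term covering it on which the classifier is constant. An inclusion-minimal one is a *sufficient reason*.

**Definition 1** [Audemard *et al.*, 2022b]. *Suppose that $F$ has value $b$ on an instance. A* majoritary reason *for this instance is an inclusion-minimal term that covers it and forces more than half of the trees of $F$ to have value $b$.*

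The features are divided into a set $S$ of unprotected features and $k\ge1$ protected ones. An instance is written $(x,z)$, where $x$ assigns $S$ and the *profile* $z\in\{0,1\}^k$ assigns the protected features. Throughout, $K=2^k$ is the number of profiles. A reason is *built upon $S$* if it mentions only features of $S$ [Audemard *et al.*, 2022a].

## 3 On False Alarms

The decision $F(x,z)$ is *unbiased* if $F(x,z')=F(x,z)$ for every profile $z'$. Equivalently, it has a sufficient reason built upon $S$.

The condition for majoritary reasons is stronger. Every term built upon $S$ that covers $(x,z)$ is a subset of the term describing $x$. Hence a majoritary reason built upon $S$ exists if and only if

$$\text{more than half of the trees }T\text{ satisfy }\ T(x,z')=F(x,z)\ \text{ for all }z'. \tag{1}$$

**Definition 2.** *A* false alarm *is an unbiased decision that has no majoritary reason built upon $S$. A* faithful rewriting *of $F$ is an equivalent forest that raises no false alarm.*

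For example, let $x$ and $z$ be single features, and let $F$ consist of three trees computing $x$, $z$ and $\neg z$. Then $F$ computes $x$, and all its decisions are false alarms. Deleting the last two trees gives a faithful rewriting. In general one can merge the forest into one tree, as is done for instance in [Vidal and Schiffer, 2020].

**Proposition 1.** *Every $(m,s)$-forest has a faithful rewriting of size at most $s^{m+1}$.*

Indeed, evaluating the trees one after another gives an equivalent tree with at most $s^m$ leaves. For a single tree, (1) says precisely that the decision is unbiased.

**Definition 3.** *The* rewriting exponent $e_k(m,s)$ *is the least real number $e$ such that every $(m,s)$-forest with at most $k$ protected features has a faithful rewriting of size at most $s^e$.*

A rewriting may use any number of trees, of any shape.

## 4 On the Size of Faithful Rewritings

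Both of our bounds are expressed through

$$\Lambda(\ell)=\frac{m}{\log m}\,\min\bigl\{\log m,\ K,\ \sqrt{K\ell}\,\bigr\}.$$

This expression comes from polynomial approximation. Let $\mathrm{NOR}_N$ be the function on $\{0,1\}^N$ that is 1 at the origin and 0 elsewhere. Let $\deg_\varepsilon(\mathrm{NOR}_N)$ be the least degree of a real polynomial within $\varepsilon$ of it at every point. We use the following result of Buhrman *et al.* [1999] (see also [de Wolf, 2008]): uniformly for $N\ge1$ and $0<\varepsilon\le1/3$,

$$\deg_\varepsilon(\mathrm{NOR}_N)=\Theta\Bigl(\min\bigl\{N,\sqrt{N\log(1/\varepsilon)}\bigr\}\Bigr). \tag{2}$$

It is usually stated for $\varepsilon\ge2^{-N}$. The remaining range follows by monotonicity, since degree $N$ always suffices.

### 4.1 A Lower Bound

**Proposition 2.** *There are absolute constants $c>0$ and $m_0$ with the following property. For all $m\ge m_0$, $k\ge1$ and $s\ge2K^2$, there is an $(m,s)$-forest with $k$ protected features such that every equivalent forest $G$ without false alarms on positive decisions satisfies*

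$$|G|\ \ge\ s^{\,c\,\Lambda(\ell)},\qquad\text{where }\ \ell=\log\Bigl(2+\frac{\log^2m}{K}\Bigr).$$

**The forest.** Let $n\in\{m-2,m-1\}$ be even, let $N=K/2$, and let $q$ be the largest power of two with $2qK\le s$. Read a profile as a pair $(j,\zeta)\in[N]\times\{0,1\}$.

For each $(j,i)\in[N]\times[n]$, introduce a block of unprotected features consisting of $\log q$ address bits and $q$ data bits. Let $y_{j,i}$ be the data bit selected by the address. The tree $T_i$ reads the profile $(j,\zeta)$, then the address of block $(j,i)$, then $y_{j,i}$. It votes 1 exactly when $y_{j,i}=\zeta$, and it has $2qK\le s$ leaves.

The forest $F^*$ consists of $T_1,\dots,T_n$ and one tree reduced to a 1-leaf. With $t_j=\sum_i y_{j,i}-n/2$, we have

$$F^*(x,(j,1))=1\iff t_j\ge0,\qquad F^*(x,(j,0))=1\iff t_j\le0. \tag{3}$$

So a decision is unbiased exactly when $t=(t_1,\dots,t_N)$ is zero, and it is then positive.

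**Where the difficulty lies.** The set of unbiased decisions is easy to describe. For $k=1$ it is given by $1-4t_1^2>0$, which is a vote of $n^2+1$ small trees. More generally, the intersection of two majorities is the sign of a polynomial of logarithmic degree [Beigel *et al.*, 1995].

The obstacle is that the same trees must also reproduce the biased decisions. The number of trees on which two profiles disagree is a *nonnegative* combination of terms, known as a conical junta [Göös *et al.*, 2016]. For shallow trees such a function varies slowly with $t$. The vote of the forest must then have a sharp peak at $t=0$, and we turn this peak into an approximation of $\mathrm{NOR}_N$.

### 4.2 An Upper Bound

**Proposition 3.** *There are absolute constants $C$ and $m_0$ such that, for all $m\ge m_0$, $k\ge1$ and $s\ge2$, every $(m,s)$-forest with $k$ protected features has a faithful rewriting of size at most $s^{\,C\Lambda(\log\log m)}$.*

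The rewriting has two kinds of trees. Those of the first kind reproduce the decisions of $F$, but consult the profile only when a rare event depending on $x$ occurs. Those of the second kind never consult the profile. Their votes nearly cancel on biased decisions, and supply the majority required by (1) on unbiased ones.

The logarithmic saving comes from approximating a majority by a quotient whose denominator is a conical junta and whose numerator is an arbitrary polynomial. If the numerator must be conical too, linear degree is necessary [Cade, 2018].

### 4.3 Where the Bounds Meet

**Proposition 4.** *For large $m$, the following estimates hold uniformly in the stated ranges.*

1. *If $k\ge1$ is fixed and $s\ge8$, then $e_k(m,s)=\Theta_k(m/\log m)$.*
2. *If $\delta>0$ is fixed, $1\le k\le(2-\delta)\log\log m$ and $s\ge2^{2k+1}$, then*
$$e_k(m,s)=\Theta_\delta\Bigl(\frac{m}{\log m}\min\bigl\{2^k,\sqrt{2^k\log\log m}\bigr\}\Bigr).$$
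3. *If $k\ge2\log\log m$ and $s\ge8\log^4m$, then $e_k(m,s)=\Theta(m)$.*

The upper bounds follow from Proposition 3. For the lower bound in item 1, apply Proposition 2 with one protected feature. For item 2, note that $\ell\ge\delta\log\log m$. For item 3, use $\lceil2\log\log m\rceil$ protected features, so that $\log^2m\le K<2\log^2m$ and $\Lambda(\ell)=m$.

## 5 Other Preferences and Other Reasons

**Gradual preferences.** The lower bound persists when the protected feature is merely discouraged, as in the ordinal and cardinal models of [Audemard *et al.*, 2022a]. Take $F^*$ with $k=1$ and $s\ge8$.

If the protected feature forms the first stratum of a prioritization, then the inclusion-preferred majoritary reasons avoid it exactly when some majoritary reason does. Making them avoid it on all unbiased decisions therefore takes size $s^{\Omega(m/\log m)}$.

For weights, fix any $\rho\ge1$. Give weight 1 to the features of $S$ and a weight above $\rho|S|$ to the protected feature. At a false alarm, some sufficient reason weighs at most $|S|$, while every majoritary reason weighs more than $\rho|S|$. So an equivalent forest whose minimum-weight majoritary reasons are always within a factor $\rho$ of the minimum-weight sufficient reasons also has size $s^{\Omega(m/\log m)}$.

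**Boosted trees.** The proof of Proposition 2 allows arbitrary real labels on the leaves of $G$, with a decision being positive when the labels sum to a positive number. A term then certifies a positive decision if the least labels compatible with it, one per tree, have a positive sum. This is the test behind the tree-specific explanations of [Audemard *et al.*, 2023], so the same lower bound applies to them.

**Splitting on the profile.** For small $k$, it is much cheaper to change the notion of reason than to change the forest. Let $F$ have an odd number of trees, which can be arranged by adding a 0-leaf. Accept a term built upon $S$ and covering $(x,z)$ if, for each profile separately, the term together with that profile forces a majority of the trees to vote $F(x,z)$.

Accepted terms are abductive explanations, and the term describing $x$ is accepted exactly when the decision is unbiased. Greedy deletion finds a minimal accepted term in time $O(2^k|S||F|)$. For $k=1$, one case distinction thus achieves what may require size $s^{\Omega(m/\log m)}$ with ordinary majoritary reasons.

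## 6 Conclusion

With a fixed number of protected features and $s\ge8$, removing the false alarms of an $(m,s)$-forest takes size $s^{\Theta(m/\log m)}$ in the worst case. From $2\log\log m$ protected features on, and for $s\ge8\log^4m$, merging the forest into a single tree is optimal up to a constant factor in the exponent.

We have not determined the order of the exponent when $2^k=(\log m)^{2-o(1)}$ and $2^k=o(\log^2m)$. There, for $s\ge2^{2k+1}$, a gap of $O(\sqrt{\log\log m})$ remains. The upper bound also has large constants and does not control the length of the reasons. How much rewriting is needed for forests learned from data is a separate, empirical question.

## Proofs

### Proof of Proposition 2

Keep the notation of Section 4.1, and put $h=n/2$ and $\lambda=(q+1)/2$. Since $s\ge2K^2$, we have $q\ge K\ge2$, and therefore $s<4qK\le4q^2\le\lambda^7$.

Let $G$ be as in the statement, and subtract $1/2$ from all its leaf labels. Write $\sigma_z(x)=\sum_{T\in G}T(x,z)$. We use only the following two properties, the second of which comes from (1).

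- **(H1)** $\sigma_z(x)>0$ if and only if $F^*(x,z)=1$.
- **(H2)** $\sum_{T\in G}\min_zT(x,z)>0$ whenever $t=0$.

Set

$$d=\max\{2,\lfloor\log_\lambda|G|\rfloor+1\},\qquad\tau=8d/n.$$

Then $d\le2+7\log_s|G|$. Since $\Lambda(\ell)\ge m/\log m$ tends to infinity, it suffices to prove

$$\tau=\Omega\bigl(\Lambda(\ell)/m\bigr). \tag{4}$$

Put $C_1=16e^{2\pi}$. As $\Lambda(\ell)\le m$, we may assume $\tau\le1/(6C_1)$. In particular, $2d\le n/4$.

The first lemma passes from size to depth. It is a random restriction argument in the manner of Krause and Pudlák [1997].

**Lemma 1.** *One can fix all address bits and all unselected data bits so that every remaining path of $G$ tests fewer than $d$ of the selected bits.*

*Proof.* Fix these bits uniformly at random. Consider a path that tests $l$ data bits of a given block. Give the block weight 0 if its restriction contradicts the path. Otherwise give it weight $\lambda$ if the path tests the selected bit, and weight 1 if not. Address tests can only lower the expected weight, which is therefore at most

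$$\frac lq\,2^{1-l}\lambda+\Bigl(1-\frac lq\Bigr)2^{-l}=(1+l)\,2^{-l}\le1.$$

The blocks are independent. By Markov's inequality for the product of their weights, the path survives and tests at least $d$ selected bits with probability at most $\lambda^{-d}$. There are fewer than $\lambda^d$ paths, so a union bound concludes. ∎

Fix such a restriction. The remaining unprotected features are the $y_{j,i}$, and (H1) and (H2) still hold. We now symmetrize, following Minsky and Papert [1969].

**Lemma 2.** *There is a polynomial $H$ in $N$ variables, of total degree at most $d$, with $H(0)=1$ and the following property. If $t$ is a random vector in $\{-h,\dots,h\}^N$ and some fixed coordinate of $t$ is almost surely nonzero, then*

$$\mathbb E|H(t)|\le8(M-1),\qquad\text{where }M=\max_j\mathbb E\,e^{\tau|t_j|}.$$

*In particular, $|H(t)|\le8e^{\tau\|t\|_\infty}$ for all $t\in\{-h,\dots,h\}^N$.*

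*Proof.* For a function $\phi$ of $y$, let $\phi[t]$ be its average over all $y$ with the given value of $t$. Suppose that a consistent term has $i_j$ positive and $i'_j$ negative literals among $y_{j,1},\dots,y_{j,n}$, and put $d_j=i_j+i'_j$. In falling factorial notation, its average is

$$\prod_j\frac{(h+t_j)_{i_j}\,(h-t_j)_{i'_j}}{(n)_{d_j}}.$$

This is a polynomial of degree $\sum_jd_j$. Hence each $\sigma_z[t]$ is a polynomial of degree at most $d$.

Assume $\sum_jd_j\le2d$. The ratio of the average at $t$ to the average at 0 is a product of factors $1\pm t_j/(h-l)$ with $h-l>n/4$. This ratio differs from 1 by at most

$$\exp\Bigl(\sum_j\frac{4d_j|t_j|}{n}\Bigr)-1\ \le\ \sum_j\frac{d_j}{2d}\bigl(e^{\tau|t_j|}-1\bigr),$$

where the inequality follows from convexity. So for any random $t$, and any nonnegative combination $a$ of terms with at most $2d$ literals,

$$\mathbb E\,\bigl|a[t]-a[0]\bigr|\le(M-1)\,a[0].$$

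For profiles $v,w$, let $a_{vw}=\sum_{T\in G}\max\{T(y,v)-T(y,w),0\}$. Summing over pairs of leaves shows that $a_{vw}$ is such a combination. Moreover $\sigma_v-\sigma_w=a_{vw}-a_{wv}$. With $\Delta=\max_{v,w}(a_{vw}+a_{wv})[0]$, we obtain

$$\mathbb E\,\bigl|(\sigma_v-\sigma_w)[t]-(\sigma_v-\sigma_w)[0]\bigr|\le(M-1)\Delta. \tag{5}$$

By (3), for every profile $w$ there is a signed unit vector $t$ at which $w$ is the only profile with a negative decision. At this vector, (H1) gives $(\sigma_v-\sigma_w)[t]>0$ for all $v\ne w$. Applying (5) to this vector, and then exchanging $v$ and $w$, yields

$$\bigl|(\sigma_v-\sigma_w)[0]\bigr|\le(e^\tau-1)\Delta\qquad\text{for all }v,w. \tag{6}$$

Now choose $w,w'$ attaining $\Delta$. We have

$$\sigma_w+\sigma_{w'}-a_{ww'}-a_{w'w}=2\sum_T\min\{T(y,w),T(y,w')\},$$

which is positive when $t=0$ by (H2). We may therefore assume $\sigma_w[0]>\Delta/2$. Define $H(t)=\sigma_w[t]/\sigma_w[0]$.

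Suppose that $t_j\ne0$ almost surely, so that $M\ge e^\tau$. By (3) and (H1), zero lies between $\sigma_{(j,0)}[t]$ and $\sigma_{(j,1)}[t]$. Hence

$$|\sigma_w[t]|\le\bigl|(\sigma_w-\sigma_{(j,0)})[t]\bigr|+\bigl|(\sigma_w-\sigma_{(j,1)})[t]\bigr|.$$

By (5) and (6), each summand has expectation at most $2(M-1)\Delta$. Dividing by $\sigma_w[0]$ proves the claim. The last assertion follows by taking $t$ deterministic. ∎

Lemma 2 controls $H$ only at integer points. The next lemma lets us replace these points by real parameters without increasing the degree.

**Lemma 3.** *For $h\ge2$ there are probability distributions $\mu_\alpha$ on $\{-h,\dots,h\}$, indexed by $\alpha\in[-1,1]$, with the following properties.*

*(a) $\mu_0(0)=1$, and $\mu_{\alpha^*}(0)=0$ for some $\alpha^*$ with $0<\alpha^*\le\min\{1,\pi/h\}$.*

*(b) The $j$-th moment of $\mu_\alpha$ is a polynomial in $\alpha$ of degree at most $j$.*

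*(c) If $t\sim\mu_\alpha$ and $0\le a\le1$, then $\mathbb E\,e^{a|t|}\le2e^{2ah|\alpha|}$.*

*Proof.* Write $|\alpha|=\sin\theta$ with $0\le\theta\le\pi/2$. The addition theorem for the Legendre polynomial $P_h$ [Whittaker and Watson, 1927, §15.7], taken at two equal angles, reads

$$P_h\bigl(1-\alpha^2(1-\cos\xi)\bigr)=\sum_{t=-h}^h\frac{(h-|t|)!}{(h+|t|)!}\,P_h^{|t|}(\cos\theta)^2\,e^{it\xi}.$$

Let $\mu_\alpha(t)$ be the coefficient of $e^{it\xi}$. These coefficients are nonnegative and sum to $P_h(1)=1$.

For $\alpha=0$ the left side is the constant 1, so $\mu_0(0)=1$. In general $\mu_\alpha(0)=P_h(\cos\theta)^2$. The first positive zero of $\theta\mapsto P_h(\cos\theta)$ is at most $\pi/(h+\frac12)$ [Szegő, 1975, Theorem 6.21.2]. This gives (a).

On the left side, $\alpha^{2l}$ always comes with the factor $(1-\cos\xi)^l=O(\xi^{2l})$. Comparing the coefficients of $\xi^j$ gives (b).

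Taking $\xi=\mp ia$ gives $\mathbb E\,e^{\pm at}=P_h(\cosh b)$, where $\sinh(b/2)=|\alpha|\sinh(a/2)$, and hence $0\le b\le2a|\alpha|$. Laplace's integral gives

$$P_h(\cosh b)=\frac1\pi\int_0^\pi(\cosh b+\sinh b\cos\phi)^h\,d\phi\le e^{hb}.$$

This proves (c). ∎

The factor $\log m$ enters through the following estimate. It is a form of the Markov–Bernstein inequality for the weight $e^{-|u|}$, due to Nevai and Totik [1986]. We include a proof of the version needed.

**Lemma 4.** *There is an absolute constant $C_0$ with the following property. If $d\ge2$, the polynomial $p(u)=\sum_jp_ju^j$ has degree at most $d$, and $|p(u)|\le e^{|u|}$ on $[-d,d]$, then $|p_j|\le\bigl((C_0\log d)/j\bigr)^j$ for all $j\ge1$.*

*Proof.* For real $|u|\ge d$, the extremal property of Chebyshev polynomials gives $|p(u)|\le e^d(2|u|/d)^d$. Thus $\ln|p(u)|\le\psi(|u|)$ on the real line, where $\psi(r)=2\min\{r,\sqrt{dr}\}$ is increasing and subadditive.

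For a complex number $a+ib$ of modulus $\rho$, the Poisson inequality gives

$$\ln|p(a+ib)|\le\frac1\pi\int_{\mathbb R}\frac{\ln|p(a+|b|v)|}{1+v^2}\,dv\le\psi(\rho)+\frac2\pi\int_0^\infty\frac{\psi(\rho v)}{1+v^2}\,dv.$$

Splitting the last integral at $v=d^2$ bounds it by $\rho\ln(1+d^4)+4\sqrt{\rho/d}$. So $\ln|p|\le O(1+\rho\log d)$ on the circle of radius $\rho$. Apply Cauchy's estimate with $\rho=j/\log d$. ∎

**End of the proof.** For $\alpha\in[-1,1]^N$, let $f(\alpha)=\mathbb E\,H(t)$, where the $t_j\sim\mu_{\alpha_j}$ are independent. By Lemma 3, $f$ is a polynomial of total degree at most $d$, and $f(0)=1$.

If $t_j\sim\mu_{\alpha^*}$, then convexity and Lemma 3(c) give

$$\mathbb E\,e^{\tau|t_j|}-1\le\tau\,\mathbb E\,e^{|t_j|}\le2e^{2\pi}\tau.$$

Since $\mu_{\alpha^*}(0)=0$, Lemma 2 now shows that

$$|f(\alpha^*b)-\mathrm{NOR}_N(b)|\le C_1\tau\qquad\text{for all }b\in\{0,1\}^N. \tag{7}$$

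The last assertion of Lemma 2, Lemma 3(c) and the identity $2\tau h=8d$ also give

$$|f(\alpha)|\le8\sum_j\mathbb E\,e^{\tau|t_j|}\le16N\,e^{8d\|\alpha\|_\infty}.$$

Let $f_j$ be the homogeneous part of $f$ of degree $j$. For $b\in\{0,1\}^N$, apply Lemma 4 to $p(u)=f\bigl(ub/(8d)\bigr)/(16N)$. Since $8d\alpha^*\le2\pi\tau$, we get, for $j\ge1$,

$$|f_j(\alpha^*b)|\le16N\,(B/j)^j,\qquad\text{where }B=2\pi C_0\,\tau\log d. \tag{8}$$

Put $\varepsilon=\max\{2C_1\tau,\,2^{-N}/3\}\le1/3$ and $J=\deg_\varepsilon(\mathrm{NOR}_N)\ge1$. Since $\log(1/\varepsilon)\le3N$, estimate (2) gives $J=\Theta\bigl(\sqrt{N\log(1/\varepsilon)}\bigr)$, and so $\log(64N/\varepsilon)=O(J)$.

The polynomial $b\mapsto\sum_{j<J}f_j(\alpha^*b)$ has degree less than $J$. It therefore differs from $\mathrm{NOR}_N$ by more than $\varepsilon$ at some point. By (7) and (8),

$$\varepsilon/2<16N\sum_{j\ge J}(B/j)^j.$$

Either $B>J/2$, or the right side is at most $32N(B/J)^J$, in which case $(B/J)^J>\varepsilon/(64N)=2^{-O(J)}$. In both cases $B=\Omega(J)$. As $d\le m$, this gives

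$$\tau\log m=\Omega\Bigl(\min\bigl\{K,\sqrt{K\log(1/\tau)}\bigr\}\Bigr). \tag{9}$$

Finally, let $\kappa=K/\log^2m$, so that $\ell=\log(2+1/\kappa)$. If $\tau\le(2+1/\kappa)^{-1/4}$, then $\log(1/\tau)\ge\ell/4$, and (9) gives (4). Otherwise

$$\tau>(2+1/\kappa)^{-1/4}=\Omega\Bigl(\min\bigl\{1,\sqrt{\kappa\log(2+1/\kappa)}\bigr\}\Bigr),$$

which gives (4) as well. ∎

### Proof of Proposition 3

By Proposition 1, we may assume $K\le\log^2m$, and it suffices to obtain the exponent

$$O\Bigl(\frac m{\log m}\min\bigl\{K,\sqrt{K\log\log m}\bigr\}\Bigr). \tag{10}$$

After adding constant trees and increasing $m$ by at most one, we may assume that $F=\{T_1,\dots,T_m\}$ with $m$ odd. Throughout, $m$ is sufficiently large.

For a polynomial $p$, let $\|p\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. Put

$$\eta=\exp(-m^{1/5}),\qquad D_0=\lceil260\,m/\log m\rceil.$$

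The first lemma is the counterpart of Lemma 4. It shows that if slow exponential growth is tolerated, a polynomial of small degree can follow an arbitrary bounded sequence.

**Lemma 5.** *For every $\phi:\mathbb Z\to[-1,1]$ there is a real polynomial $p$, with $\deg p\le2\sqrt m$ and $\|p\|\le m^{3\sqrt m}$, such that*

$$|p(t/m)-\phi(t)|\le\eta\,e^{180|t|/\log m}\qquad\text{for all }t\in\mathbb Z.$$

*Proof.* Let $I=\lfloor\frac14\log m\rfloor$, $R=\lfloor m^{1/4}\rfloor$ and $d_j=2^jR$. Write $e^{i\theta}$ as a product of $I$ equal factors and truncate each at a different order:

$$E(\theta)=\prod_{j=1}^I\ \sum_{l=0}^{d_j-1}\frac{(i\theta/I)^l}{l!}.$$

The degree of $E$ is less than $\sum_jd_j\le2\sqrt m$. For real $\theta$, put $v=e|\theta|/I$. By Taylor's theorem, the $j$-th factor is within $(v/d_j)^{d_j}$ of $e^{i\theta/I}$. If $v\le R$, it follows that

$$|E(\theta)-e^{i\theta}|\le\prod_j(1+2^{-d_j})-1\le2^{1-R}. \tag{11}$$

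For every real $\theta$,

$$|E(\theta)|\le2^I\exp\Bigl(\sum_{j:\,d_j<v}d_j\ln\frac v{d_j}\Bigr)\le2^I\exp\Bigl(\sum_{j:\,d_j<v}\sqrt{vd_j}\Bigr)\le2^Ie^{4v}. \tag{12}$$

By discrete Fourier inversion, $\phi(t)=\sum_{|l|\le R}c_le^{i\xi_lt}$ for all integers $|t|\le R$, where $\xi_l=2\pi l/(2R+1)$ and $|c_l|\le1$. For real $u$, define

$$p(u)=\operatorname{Re}\sum_{|l|\le R}c_l\,E(\xi_lmu).$$

We have $|\xi_l|<\pi\le I/e$. The $j$-th factor of $E(\xi_lmu)$ thus has norm at most $m^{d_j}$, which gives the bound on $\|p\|$.

For $|t|\le R$, estimate (11) applies, and the error is at most $(2R+1)2^{1-R}\le\eta$. For $|t|>R$, estimate (12) bounds the error by

$$1+(2R+1)\,2^Ie^{35|t|/I}\le m\,e^{-R/I}e^{36|t|/I}\le\eta\,e^{180|t|/\log m}.\qquad∎$$

**Lemma 6.** *There is a real polynomial $\beta$, with $\deg\beta\le2D_0$ and $\|\beta\|\le4^{D_0}$, such that for every multiple $u$ of $1/m$ in $[-1,1]$,*

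$$\bigl|\beta(u)-\mathbf 1[u<0]\bigr|\le\eta\max\{1,(1-u)^{2D_0}\}.$$

*Proof.* Apply Lemma 5 with $\phi(t)=(1-t/m)^{-D_0}$ for $t<0$ and $\phi(t)=0$ otherwise. Put $\beta(u)=(1-u)^{D_0}p(u)$. The bounds on the degree and the norm follow, and the error is at most

$$\eta\,(1-u)^{D_0}\,e^{180m|u|/\log m}.$$

We have $e^{180m|u|/\log m}\le2^{D_0|u|}\le(1+|u|)^{D_0}$. So the error is at most $\eta(1-u^2)^{D_0}\le\eta$ when $u\ge0$, and at most $\eta(1-u)^{2D_0}$ when $u<0$. ∎

**Detecting unbiased decisions.** From now on, trees vote $\pm1$. For each profile $w$, let

$$u_w=u_w(x)=\frac1m\sum_{i=1}^mT_i(x,w).$$

Then $|u_w|\ge1/m$, and the sign of $u_w$ is the decision at $(x,w)$. Let $\chi_+$ be the indicator that all $u_w$ are positive, and $\chi_-$ the indicator that all are negative. Set

$$\varepsilon=\frac1{64\log^3m},\qquad L=\deg_\varepsilon(\mathrm{NOR}_K),\qquad D=2D_0L.$$

By (2), $D$ satisfies the bound (10). We shall construct a faithful rewriting of size $s^{O(D)}$.

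Let $A$ be a multilinear polynomial of degree $L$ within $\varepsilon$ of $\mathrm{NOR}_K$. A coefficient of degree $j$ is a signed sum of $2^j$ values of $A$ on the cube, so $\|A\|\le2\cdot3^K$. Define the following polynomials in the $u_w$:

$$Q_\pm=1+\frac1K\sum_w(1\mp u_w)^D,\qquad Q=Q_+Q_-,$$

$$A_\pm=A\bigl((\beta(\pm u_w))_w\bigr),\qquad\Psi=Q_-A_+-Q_+A_-.$$

Then $Q_\pm\ge1$, $\deg\Psi\le2D$ and $\|\Psi\|\le2^{O(D)}$.

Let $Y=\max\{1,\max_w(1-u_w)^{2D_0}\}$, so that $Y^L\le KQ_+$. By Lemma 6, replacing the bits $\mathbf 1[u_w<0]$ by $\beta(u_w)$ changes a product of at most $L$ of them by at most $(1+\eta Y)^L-1\le2^L\eta Y^L$. Since $L\le K\le\log^2m$,

$$|A_+-\chi_+|\le\varepsilon+2\cdot6^KK\eta\,Q_+\le2\varepsilon Q_+.$$

Symmetrically, $|A_--\chi_-|\le2\varepsilon Q_-$. Hence $\Psi$ is within $4\varepsilon Q$ of $Q_-\chi_+-Q_+\chi_-$. Because $\chi_\pm=1$ implies $Q_\pm\le2$, we obtain

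$$\Psi\ge Q/4\ \text{ if }\chi_+=1,\qquad\Psi\le-Q/4\ \text{ if }\chi_-=1,\qquad|\Psi|\le4\varepsilon Q\ \text{ otherwise.} \tag{13}$$

We now describe two distributions over decision trees. All random choices are independent and are made before the instance is read. Trees of $F$ are drawn uniformly, with replacement.

**Trees that consult the profile.** Define a random test $\Gamma_+(x)$ as follows. With probability $1/(1+2^D)$, it always accepts. Otherwise it draws a uniform profile $w$ and $D$ trees of $F$, and accepts when all of them vote $-1$ on $(x,w)$. Its acceptance probability is $Q_+/(1+2^D)$.

Define $\Gamma_-$ in the same way with votes $+1$, and let $\Gamma$ accept when both tests do. Then $\Gamma$ reads no protected feature and accepts with probability $Q/(1+2^D)^2$.

The random tree $U$ draws $\Gamma$, a fair sign $\nu$, and $D_0$ further trees of $F$. If $\Gamma(x)$ accepts and these $D_0$ trees agree on $(x,z)$, then $U(x,z)$ is their common vote. Otherwise $U(x,z)=\nu$. With $\omega_U=(1+2^D)^2\,2^{D_0}$, we have

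$$\omega_U\,\mathbb E\,U(x,z)=Q\,g(u_z),\qquad g(u)=(1+u)^{D_0}-(1-u)^{D_0}. \tag{14}$$

The number $g(u_z)$ has the sign of $u_z$, and $|g(u_z)|\ge2D_0/m\ge1/\log m$.

Next, $\min_zU(x,z)\ge\nu$ unless three things happen: $\nu=1$, the test $\Gamma$ accepts, and the $D_0$ trees all vote $-1$ for some profile. In that case the minimum is $\nu-2$. A union bound over the profiles gives

$$\omega_U\,\mathbb E\min_zU(x,z)\ge-Q\sum_w(1-u_w)^{D_0}\ge-KQ\qquad\text{if }\chi_+=1. \tag{15}$$

Symmetrically, $\omega_U\,\mathbb E\max_zU(x,z)\le KQ$ if $\chi_-=1$.

**Trees that ignore the profile.** The random tree $V$ draws a monomial of $\Psi$ with probability proportional to the absolute value of its coefficient. For each occurrence of a variable $u_w$ in the monomial, it draws a tree of $F$ and evaluates it on $(x,w)$. It returns the product of these votes, multiplied by the sign of the coefficient. Thus $V$ reads no protected feature, and $\mathbb E\,V(x)=\Psi/\|\Psi\|$.

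**Mixing the two.** Put $\omega_V=8K\|\Psi\|$ and $\omega=\omega_U+\omega_V=2^{O(D)}$. Let $W$ be distributed as $U$ with probability $\omega_U/\omega$, and as $V$ otherwise. By (14),

$$\omega\,\mathbb E\,W(x,z)=Q\,g(u_z)+8K\Psi.$$

Let $\gamma=1/(2\omega\log m)$. Each $x$ falls into one of three cases.

- If $\chi_+=\chi_-=0$, then (13) gives $8K|\Psi|\le Q/(2\log m)$. Hence $\operatorname{sgn}(u_z)\,\mathbb E\,W(x,z)\ge\gamma$ for every $z$.
- If $\chi_+=1$, then (13) and (15) give $\mathbb E\min_zW(x,z)\ge KQ/\omega\ge\gamma$.
- If $\chi_-=1$, then symmetrically $\mathbb E\max_zW(x,z)\le-\gamma$.

Let $G$ consist of $\lceil4mK/\gamma^2\rceil$ independent samples of $W$. Each inequality above concerns a random variable with values $\pm1$. By Hoeffding's inequality, its sum over $G$ fails to have the required strict sign with probability at most $e^{-2mK}$.

These variables depend on $x$ only through the table $(T_i(x,w))_{i,w}$. There are at most $2^{mK}$ tables, with at most $K$ inequalities each. Since $K2^{mK}e^{-2mK}<1$, some choice of $G$ gives every sum its required sign.

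In the first case, this $G$ agrees with $F$ for every profile. In the other two, more than half of its trees return the decision of $F$ for all profiles at once, which is condition (1). So $G$ is a faithful rewriting of $F$.

Each tree of $G$ evaluates in sequence at most $2D+D_0\le3D$ trees with at most $s$ leaves, and so has at most $s^{3D}$ leaves. There are $2^{O(D)}$ trees in $G$. Hence $|G|\le s^{O(D)}$. ∎
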